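# Sharp Proximity Bounds for L_k-convex Functions and for M-convex Functions of Network Type

Claude

*Autonomous unpublished manuscript*

**Abstract**

A proximity theorem bounds the distance to a minimizer from a point that cannot be improved by steps of length $\alpha$. We study how far two such theorems of Murota and Tamura can be improved. For essentially bounded infimal convolutions of $k$ L-convex functions in $n\ge2$ variables, the best bound is exactly $(\alpha-1)\sum_{j=0}^{n-2}\min\{k,\binom{n-2}{j}\}$. For M-convex functions and $\alpha\ge3$, no $\ell_1$-bound linear in $n$ holds, even if all steps $\alpha d$ with $d\in\{0,\pm1\}^n$ are tested. Under this test, and for those M-convex functions that arise from convex cost flows, the best $\ell_1$-bound is $2(n-1)$ for $\alpha=2$, $\Theta(n\ln\ln n)$ for fixed $\alpha\ge3$, and $(2+o(1))\alpha n\ln n$ when $n$ and $\alpha/\ln n$ tend to infinity.

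## 1 Introduction

A scaling algorithm first minimizes a function $f$ on $\mathbf Z^n$ with steps of length $\alpha$, and then searches near the resulting point $x^\alpha$ with shorter steps. A proximity theorem says how far this search must extend. For L-convex and M-convex functions the answer is $(n-1)(\alpha-1)$ in each coordinate [5, 8], and this is tight [12].

Murota and Tamura [12] proved several further bounds, two of which concern us here. The first is for L$_k$-convex functions, the infimal convolutions of $k$ L-convex functions. In the essentially bounded case they obtained $2(n-1)(\alpha-1)$ for $k=2$ and noted that the proof gives $k(n-1)(\alpha-1)$ in general. They left a gap for $k=2$ and gave no example for larger $k$.

The second is the $\ell_1$-bound $n^2(\alpha-1)/2$ for M-convex functions. It is tight when $x^\alpha$ is tested against exchanges between two coordinates. The extremal example, however, fails the stronger test against all steps $\alpha d$, $d\in\{0,\pm1\}^n$, which the same paper proposes for integrally convex functions. One may therefore ask whether this test gives a linear bound. Moriguchi, Murota, Tamura and Tardella [9] studied the test for general integrally convex functions, and showed that it leaves a quadratic $\ell_\infty$-distance for sums of two M-convex functions. See [13] for a survey. We know of no published answer to either of our two questions.

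We prove the following.

- For essentially bounded L$_k$-convex functions with $n\ge2$, the exact proximity bound is
$$(\alpha-1)\sum_{j=0}^{n-2}\min\Big\{k,\binom{n-2}{j}\Big\}.$$
It equals $(2n-4)(\alpha-1)$ for $k=2$ and $n\ge3$, and reaches $2^{n-2}(\alpha-1)$ for large $k$. When $k$ is unrestricted, the bound stays exponential for every neighborhood of fixed radius.

- For M-convex functions under the stronger test, the $\ell_1$-distance can be $\Omega(n\ln\ln n)$ for every $\alpha\ge3$, and $(2-o(1))\alpha n\ln n$ when $n$ and $\alpha/\ln n$ tend to infinity. For functions arising from convex cost flows, the first order is optimal for fixed $\alpha$, and the second bound is optimal including its constant.

In both problems an improving step corresponds to a regular subgraph, of a hypergraph in the first case and of a bipartite multigraph in the second. For flows, the second problem is equivalent to the Erdős–Sauer problem for bipartite multigraphs. For fixed $\alpha$ we can then apply known theorems [6, 14]. For large $\alpha$ we solve the multigraph problem asymptotically by an argument with permanents.

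Section 2 gives the definitions and statements, together with the earlier results they build on. Section 3 contains the proofs.

## 2 Definitions and Proximity Bounds

Throughout, $V$ is a set of $n\ge2$ elements and $\alpha\ge2$ is an integer. We write $\chi_S$ for the characteristic vector of $S\subseteq V$ and put $\mathbf 1=\chi_V$. The symbols $\wedge$ and $\vee$ denote componentwise minimum and maximum. For $x\in\mathbf Z^V$ let
$$\operatorname{osc}(x)=\max_{v\in V}x(v)-\min_{v\in V}x(v).$$
Functions on $\mathbf Z^V$ take values in $\mathbf R\cup\{+\infty\}$, and $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$ is assumed nonempty. Statement numbers in [12] refer to the preprint.

### 2.1 L$_k$-convex Functions

A function $g$ is *L-convex* if $g(x)+g(y)\ge g(x\wedge y)+g(x\vee y)$ for all $x,y$, and $g(x+\mathbf 1)=g(x)+\rho$ for all $x$ and some real constant $\rho$. A function $f$ is *L$_k$-convex* if
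$$f(x)=\inf\{f_1(x_1)+\dots+f_k(x_k)\mid x_1+\dots+x_k=x,\ x_i\in\mathbf Z^V\}\tag{2.1}$$
for L-convex $f_1,\dots,f_k$. It is *essentially bounded* if $\operatorname{osc}$ is bounded on $\operatorname{dom}f$.

We always assume that our L$_k$-convex functions satisfy $f(x+\mathbf 1)=f(x)$, since otherwise there is no minimizer. The local condition on $x^\alpha\in\operatorname{dom}f$ is
$$f(x^\alpha)\le f(x^\alpha+\alpha\chi_S)\qquad(\forall S\subseteq V).\tag{2.2}$$

**Theorem 2.1** ([5] for $k=1$; [12, Theorem 2.12, Remark 2.14]) *If $f$ is an essentially bounded L$_k$-convex function and (2.2) holds, then some minimizer $x^*$ satisfies $x^\alpha\le x^*\le x^\alpha+k(n-1)(\alpha-1)\mathbf 1$.*

Our first result identifies the correct coefficient. Put
$$N(n,k)=\sum_{j=0}^{n-2}\min\Big\{k,\binom{n-2}{j}\Big\}.$$

**Theorem 2.2** (Exact L$_k$-proximity) *Let $k\ge1$.*

(a) *If $f$ is an essentially bounded L$_k$-convex function and (2.2) holds, then some minimizer $x^*$ satisfies*
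$$x^\alpha\le x^*\le x^\alpha+N(n,k)(\alpha-1)\mathbf 1.$$

(b) *There is such a function for which $x^\alpha=\mathbf 0$ satisfies (2.2) and every minimizer has $\operatorname{osc}(x^*)=N(n,k)(\alpha-1)$. Thus the bound in (a) cannot be lowered for any $n$, $k$ or $\alpha$.*

**Remark 2.3** We have $N(n,k)=k(n-3)+2$ for $k\le n-2$, and $N(n,k)=2^{n-2}$ for $k\ge\binom{n-2}{\lfloor (n-2)/2\rfloor}$.

For $n\ge3$ we have $N(n,2)=2n-4$, which is smaller than the lower bound $2n-3$ stated in [12, Remark 2.13]. In that example, the minimizer with largest coordinate $(2n-3)(\alpha-1)$ has smallest coordinate $\alpha-1$. Subtracting $(\alpha-1)\mathbf 1$ gives another nonnegative minimizer. The example therefore yields $2n-4$, and by Theorem 2.2 it is extremal.

The exponential growth is not caused by the choice of neighborhood in (2.2). In the next theorem, $r=2$ already covers all $d\in\{0,\pm1\}^V$.

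**Theorem 2.4** *Let $r\ge1$ be an integer, put $R=r(r+1)/2$, and suppose that $\ell=\lfloor(n-2)/4^R\rfloor\ge1$. For $k=2^\ell$ there is an essentially bounded L$_k$-convex function $f$ such that $f(\mathbf 0)=0\le f(\alpha d)$ for all $d\in\mathbf Z^V$ with $\operatorname{osc}(d)\le r$, while every minimizer has $\operatorname{osc}(x^*)=2^\ell(\alpha-1)$.*

### 2.2 M-convex Functions

A function $f$ is *M-convex* if, whenever $x,y\in\operatorname{dom}f$ and $x(u)>y(u)$, there is $v$ with $x(v)<y(v)$ and
$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).$$

**Theorem 2.5** ([12, Theorem 2.7]) *Let $f$ be M-convex, and let $x^\alpha\in\operatorname{dom}f$ satisfy $f(x^\alpha)\le f(x^\alpha-\alpha\chi_u+\alpha\chi_v)$ for all $u,v\in V$. Then $f$ has a minimizer $x^*$ with $\|x^*-x^\alpha\|_1\le n^2(\alpha-1)/2$.*

We strengthen the hypothesis to
$$f(x^\alpha)\le f(x^\alpha+\alpha d)\qquad(\forall d\in\{0,\pm1\}^V).\tag{2.3}$$

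Consider a finite digraph whose vertex set contains $V$. It may have any number of other vertices. Give each arc $a$ a convex cost $\varphi_a:\mathbf R\to\mathbf R\cup\{+\infty\}$. For an integer flow $\xi$, let $\partial\xi$ be the vector of net inflows. We say that $f$ is *of network type* if
$$f(x)=\min\Big\{\sum_a\varphi_a(\xi(a))\ \Big|\ \xi\text{ integral},\ \partial\xi=x\text{ on }V,\ \partial\xi=0\text{ elsewhere}\Big\},$$
with the minimum attained for each $x\in\operatorname{dom}f$. These functions are M-convex [11]. They include the example of [12, Remark 2.9], so Theorem 2.5 is tight for them when $n$ is even.

Let $P(n,\alpha)$ be the least number with the following property: for every $f$ of network type on $\mathbf Z^V$ and every $x^\alpha\in\operatorname{dom}f$ satisfying (2.3), some minimizer has $\|x^*-x^\alpha\|_1\le P(n,\alpha)$. All asymptotic statements below are for $n\to\infty$.

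**Theorem 2.6** ($\ell_1$-proximity for functions of network type)

(a) $P(n,2)=2(n-1)$.

(b) *For each fixed $\alpha\ge3$, $P(n,\alpha)=\Theta(n\ln\ln n)$.*

(c) *Uniformly for $\alpha\ge\ln n$, $P(n,\alpha)=\Theta(\alpha n\ln n)$.*

(d) *If $\alpha/\ln n\to\infty$, then $P(n,\alpha)=(2+o(1))\,\alpha n\ln n$.*

**Remark 2.7** The lower bounds in Theorem 2.6 apply to the class of all M-convex functions. The upper bounds are proved only for network type. We leave open whether (2.3) implies an $\ell_1$-bound $O(\alpha n\ln n)$ for every M-convex function.

### 2.3 Regular Subgraphs

An *$\alpha$-regular subgraph* of a multigraph is a nonempty set of edges that meets every vertex either $0$ or $\alpha$ times. Let $\operatorname{ex}(n,\alpha)$ be the largest number of edges in a bipartite multigraph on $n$ vertices with no such subgraph. It is finite because all multiplicities are at most $\alpha-1$.

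**Theorem 2.8** $P(n,\alpha)=2\operatorname{ex}(n,\alpha)$.

For simple graphs and fixed degree, this extremal problem was posed by Erdős and Sauer. Its solution is as follows.

**Theorem 2.9** (a) (Pyber, Rödl and Szemerédi [14]) *For some $c>0$ and all large $n$, there is a simple graph on $n$ vertices with at least $cn\ln\ln n$ edges and no $\alpha$-regular subgraph for any $\alpha\ge3$.*

(b) (Janzer and Sudakov [6]) *For each fixed $\alpha$, a simple graph on $n$ vertices with no $\alpha$-regular subgraph has $O(n\ln\ln n)$ edges.*

Scaling algorithms use large values of $\alpha$, for which we prove the following.

**Theorem 2.10** (a) *Uniformly in $\alpha$, $\operatorname{ex}(n,\alpha)\le\alpha n(\ln n+O(\ln\ln n))$.*

(b) *Uniformly for $\alpha\ge\ln n$, $\operatorname{ex}(n,\alpha)=\Omega(\alpha n\ln n)$. If $\alpha/\ln n\to\infty$, then $\operatorname{ex}(n,\alpha)\ge(1-o(1))\alpha n\ln n$.*

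**Remark 2.11** For $\alpha\ge n$ there is an explicit asymptotically extremal example. Take vertices $w_1,\dots,w_q$, and join $w_j$ to each of the remaining $n-q$ vertices by $\lfloor(\alpha-1)/j\rfloor$ parallel edges. A regular subgraph has the same number $s$ of vertices on each side, so it contains some $w_j$ with $j\ge s$. The degree of that vertex is at most $s(\alpha-1)/j<\alpha$. Hence, for $1\le q<n$,
$$P(n,\alpha)\ge2(n-q)\sum_{j=1}^q\Big\lfloor\frac{\alpha-1}{j}\Big\rfloor .$$
The case $q=1$ is the example of [12, Remark 2.8]. For $\alpha\ge n$, the choice $q=\lceil n/\ln n\rceil$ gives $(2-o(1))\alpha n\ln n$.

**Remark 2.12** The closest earlier result to Theorem 2.10 is by Chakraborti, Janzer, Methuku and Montgomery [4]. They prove the bound $O(\alpha n\ln(n/\alpha))$ for simple graphs with $\alpha\le n/2$, and show that its order is tight for $\alpha\ge\log n$. Applying it to multigraphs by discarding parallel edges loses a factor of up to $\alpha-1$. What we add is the multigraph upper bound and the leading constant.

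Unbalanced random constructions like the one in Section 3.5 go back to [14]. The passage to a minimal vertex set in Lemma 3.3 is a weighted form of the passage to a spread subfamily in sunflower arguments [2], which are also used in [4].

## 3 Proofs

### 3.1 Proof of Theorem 2.2(a)

We need a form of the parallelogram inequality for L-convex functions (cf. [10]). We include its short proof.

**Lemma 3.1** *Let $g$ be L-convex with $g(x+\mathbf 1)=g(x)$ and $g(\mathbf 0)=0$. Let $z\in\operatorname{dom}g$ and $\emptyset\ne S\subsetneq V$, and let $t$ be an integer with $0\le t\le\min_S z-\max_{V\setminus S}z$. Then*
$$g(z)\ge g(t\chi_S)+g(z-t\chi_S).$$

*Proof.* After adding a multiple of $\mathbf 1$ we may assume $\max_{V\setminus S}z=0$. Put $b=z\wedge\mathbf 0$ and $c=z\wedge t\mathbf 1=b+t\chi_S$. Both lie in $\operatorname{dom}g$ by submodularity. Submodularity for the pairs $(c,\mathbf 0)$ and $(z,b+t\mathbf 1)$ gives
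$$g(c)\ge g(b)+g(t\chi_S),\qquad g(z)+g(b)\ge g(c)+g(z-t\chi_S).$$
Adding these proves the lemma. ∎

Let $f$ be given by (2.1), with $f_i(x+\mathbf 1)=f_i(x)+\rho_i$. Replacing $x_i$ by $x_i+\mathbf 1$ in (2.1) shows that $f(x+\mathbf 1)=f(x)+\rho_i$, so $\rho_i=0$. Since $\operatorname{dom}f=\sum_i\operatorname{dom}f_i$, each $\operatorname{dom}f_i$ is finite modulo $\mathbf 1$. All infima below are therefore attained.

Write $x^\alpha=\sum_ix_i$ with $f(x^\alpha)=\sum_if_i(x_i)$, and put $g_i(z)=f_i(x_i+z)-f_i(x_i)$. Let $z_i$ be a minimizer of $g_i$ with least oscillation, shifted so that its smallest coordinate is $0$. Decomposition into level sets gives
$$z_i=\sum_S\mu_i(S)\chi_S .$$
Here the sets with $\mu_i(S)>0$ form a chain of nonempty proper subsets of $V$, and for each of them $\mu_i(S)=\min_Sz_i-\max_{V\setminus S}z_i$.

If $1\le t\le\mu_i(S)$, then $z_i-t\chi_S$ has smaller oscillation than $z_i$, so it is not a minimizer of $g_i$. Lemma 3.1 gives
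$$g_i(t\chi_S)<0\qquad(1\le t\le\mu_i(S)).\tag{3.1}$$

Put $\mu(S)=\sum_i\mu_i(S)$. If $\mu(S)\ge\alpha$, choose integers $0\le t_i\le\mu_i(S)$ with sum $\alpha$. Then (3.1) yields
$$f(x^\alpha+\alpha\chi_S)\le f(x^\alpha)+\sum_ig_i(t_i\chi_S)<f(x^\alpha),$$
contrary to (2.2). Thus $\mu(S)\le\alpha-1$ for every $S$.

Let $z=\sum_iz_i$, so that $x^\alpha+z$ minimizes $f$. Choose distinct $u,v$ at which $z$ is largest and smallest, respectively. Then
$$\operatorname{osc}(z)=z(u)-z(v)\le\sum_{S:\ u\in S,\ v\notin S}\mu(S).$$
Exactly $\binom{n-2}{j}$ sets in this sum have size $j+1$. At most $k$ of them have $\mu(S)>0$, since a chain has at most one set of each size. Hence $\operatorname{osc}(z)\le N(n,k)(\alpha-1)$, and $x^*=x^\alpha+z-z(v)\mathbf 1$ is the required minimizer. ∎

### 3.2 Proofs of Theorems 2.2(b) and 2.4

Both examples use sets with a common element. Such families are the standard examples of hypergraphs without regular subgraphs; see [7].

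Fix distinct $u,v\in V$, and let $\mathcal F$ be a family of sets that contain $u$ but not $v$. Define
$$X_{\mathcal F}=\Big\{\sum_{S\in\mathcal F}\mu_S\chi_S+c\mathbf 1\ \Big|\ \mu_S\in\{0,\dots,\alpha-1\},\ c\in\mathbf Z\Big\}.$$
Let $f_{\mathcal F}(x)=x(v)-x(u)$ on $X_{\mathcal F}$, and let $f_{\mathcal F}=+\infty$ elsewhere.

**Lemma 3.2** *If $\mathcal F$ is a disjoint union of $k$ chains, some possibly empty, then $f_{\mathcal F}$ is an essentially bounded L$_k$-convex function, and all its minimizers have oscillation $|\mathcal F|(\alpha-1)$. If $d\in\mathbf Z^V$ and $f_{\mathcal F}(\alpha d)<0$, then*
$$\alpha(d-d(v)\mathbf 1)=\sum_{S\in\mathcal F}\mu_S\chi_S,\qquad\sum_{S\in\mathcal F}\mu_S=\alpha\operatorname{osc}(d)>0\tag{3.2}$$
*for some integers $0\le\mu_S\le\alpha-1$.*

*Proof.* Let $\mathcal C$ be a chain $S_1\subset\dots\subset S_m$. An integer vector lies in $X_{\mathcal C}$ exactly when it is constant on each of the blocks $S_1,S_2\setminus S_1,\dots,V\setminus S_m$ and drops by an amount between $0$ and $\alpha-1$ from each block to the next. These conditions are bounds on differences of two coordinates. They are preserved by $\wedge$, by $\vee$ and by adding $\pm\mathbf 1$, so $f_{\mathcal C}$ is L-convex.

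The functions belonging to the $k$ chains are restrictions of one linear function, and their domains add up to $X_{\mathcal F}$. Their convolution is therefore $f_{\mathcal F}$.

Finally, a point of $X_{\mathcal F}$ has its smallest coordinate $c$ at $v$ and its largest coordinate at $u$. Hence $-f_{\mathcal F}(x)=\sum_S\mu_S=\operatorname{osc}(x)$, which gives the remaining assertions. ∎

**Proof of Theorem 2.2(b).** By [3], the subsets of $V\setminus\{u,v\}$ can be partitioned into symmetric chains. Each such chain has one set of every size from $i$ to $n-2-i$, for some $i$. List the chains by nonincreasing length. Those containing a set of size $j$ form an initial segment of the list with $\binom{n-2}{j}$ members. The first $k$ chains, or all of them if there are fewer, therefore contain $N(n,k)$ sets. Add $u$ to each of these sets to obtain $\mathcal F$.

By Lemma 3.2 it remains to verify (2.2) at $\mathbf 0$. If it fails, then (3.2) holds with $\sum_S\mu_S=\alpha$. For each $w\in V$, the sum $\sum_{S\ni w}\mu_S$ is a multiple of $\alpha$, so it is $0$ or $\alpha$. Thus $w$ lies in all or none of the sets with $\mu_S>0$. There is consequently only one such set, and it has $\mu_S=\alpha$, a contradiction. ∎

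**Proof of Theorem 2.4.** We use the greedy construction of a code. Put $Q=4^R$, and consider words of length $\ell$ over $Q$ letters. At most $2^\ell Q^{\ell-\ell/R}=Q^\ell/2^\ell$ words agree with a given word in at least $\ell/R$ positions. We can therefore choose $2^\ell$ words, any two of which agree in fewer than $\ell/R$ positions.

Identify the $\ell Q$ pairs (position, letter) with distinct elements of $V\setminus\{u,v\}$. Each word becomes a set of size $\ell$. Add $u$ to these sets to obtain $\mathcal F$, and regard each set as a chain by itself.

Suppose that $f_{\mathcal F}(\alpha d)<0$ with $j=\operatorname{osc}(d)\le r$. In (3.2) the coefficients sum to $j\alpha$ and each is below $\alpha$, so at least $j+1$ sets occur. Apart from $u$, these sets cover more than
$$(j+1)\ell-\binom{j+1}{2}\frac{\ell}{R}\ \ge\ j\ell$$
elements. At each of these elements the vector in (3.2) is a positive multiple of $\alpha$. But its coordinates other than $u$ sum to exactly $j\alpha\ell$, a contradiction. Lemma 3.2 now gives the theorem. ∎

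### 3.3 Proof of Theorem 2.8

*Lower bound.* Let $G=(U,W;E)$ be a bipartite multigraph on $V$ with no $\alpha$-regular subgraph. Direct each edge from $U$ to $W$, and give it the cost $\varphi(t)=-t$ on $[0,1]$ and $+\infty$ elsewhere.

The resulting function equals $-\sum_{w\in W}x(w)$ on the signed degree vectors of subsets of $E$, and $+\infty$ elsewhere. Its domain contains no nonzero vector of $\{0,\pm\alpha\}^V$, so $\mathbf 0$ satisfies (2.3). Its unique minimizer is the signed degree vector of $E$, whose $\ell_1$-norm is $2|E|$.

*Upper bound.* Let $f$ be of network type and let $x^\alpha$ satisfy (2.3). A minimizer exists by Theorem 2.5. Choose a minimizer $x^*$ nearest to $x^\alpha$ in the $\ell_1$-norm, and let $\xi$ and $\xi^*$ be optimal flows for $x^\alpha$ and $x^*$. Let $U$ and $W$ be the sets on which $x^*-x^\alpha$ is negative and positive, respectively.

Decompose $\xi^*-\xi$ into unit flows along cycles and along $m=\|x^*-x^\alpha\|_1/2$ paths from $U$ to $W$, each agreeing in sign with $\xi^*-\xi$ on the arcs it uses. Form a bipartite multigraph on $V$ with one edge joining the ends of each path.

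Suppose that this multigraph has an $\alpha$-regular subgraph. Let $\eta$ be the sum of the corresponding path flows. Then $\partial\eta$ vanishes outside $V$ and equals $\alpha d$ on $V$, where $\mathbf 0\ne d\in\{0,\pm1\}^V$. On every arc, $\eta(a)$ lies between $0$ and $\xi^*(a)-\xi(a)$. Convexity gives
$$\varphi_a(\xi(a)+\eta(a))+\varphi_a(\xi^*(a)-\eta(a))\le\varphi_a(\xi(a))+\varphi_a(\xi^*(a)).$$
Summing over the arcs, we obtain
$$f(x^\alpha+\alpha d)+f(x^*-\alpha d)\le f(x^\alpha)+f(x^*).$$
The point $x^*-\alpha d$ is strictly nearer to $x^\alpha$ than $x^*$ is, so $f(x^*-\alpha d)>f(x^*)$. Hence $f(x^\alpha+\alpha d)<f(x^\alpha)$, contrary to (2.3). It follows that $m\le\operatorname{ex}(n,\alpha)$. ∎

### 3.4 Proof of Theorem 2.10(a)

Let $G$ be a bipartite multigraph on $n$ vertices with no $\alpha$-regular subgraph. Replace each class of parallel edges $uw$ by one edge of *weight* $c(u,w)$, equal to its multiplicity divided by $\alpha$. All weights are below $1$. In this subsection, degrees are weighted degrees. We must show that the total weight is at most $n\ln n+O(n\ln\ln n)$.

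The weight of a matching is the *product* of its edge weights. For a vertex set $X$, let $Z(X)$ be the sum of the weights of all matchings that cover exactly $X$, with $Z(\emptyset)=1$. When $X$ has equally many vertices on both sides, $Z(X)$ is the permanent of a submatrix of $c$.

**Lemma 3.3** *$Z(X)<1$ for every nonempty $X$.*

*Proof.* Otherwise let $X$ be a minimal nonempty set with $Z(X)\ge1$. For each edge $uw$ inside $X$, put
$$y(u,w)=\alpha\,c(u,w)\,\frac{Z(X\setminus\{u,w\})}{Z(X)}.$$
By minimality $Z(X\setminus\{u,w\})\le1$, so $y(u,w)$ lies between $0$ and the multiplicity of $uw$. Expanding $Z(X)$ at a vertex of $X$ shows that the values of $y$ at that vertex sum to $\alpha$.

The incidence matrix of a bipartite graph is totally unimodular, so these constraints also have an integer solution. That solution is an $\alpha$-regular subgraph, a contradiction. ∎

We first deduce a bound with a large constant. It applies to every subgraph of $G$ as well, with $n$ replaced by the number of vertices of the subgraph.

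**Lemma 3.4** *If all degrees are at most $\Delta$, where $\Delta\ge1$, then the total weight is at most $175\,n(1+\ln\Delta)$.*

*Proof.* Delete the vertices one at a time, always taking a vertex of largest current degree. Let $v_j$ be the $j$th vertex deleted and $\delta_j$ its degree at that time. The sequence $\delta_j$ is nonincreasing, and its sum is the total weight. Put $\gamma_j=j\delta_j/n$. We claim that
$$\gamma_{2s}^2\le32e\,\gamma_s\qquad(2s\le n).\tag{3.3}$$

We may assume $\delta_{2s}>0$. Let $S=\{v_s,\dots,v_{2s-1}\}$, and consider the edges removed when these vertices are deleted. They have total weight $E\ge s\delta_{2s}$ and form a graph of maximum degree at most $\delta_s$.

Let $t=\lceil E/(4\delta_s)\rceil$. After at most $t-1$ edges of this graph have been chosen, the edges disjoint from them have total weight at least $E-2(t-1)\delta_s\ge E/2$. The weights of its matchings with $t$ edges therefore sum to at least $(E/2)^t/t!$.

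Each of these matchings covers the union of a $t$-subset of $S$ and another set of size $t$. By Lemma 3.3,
$$\frac{(E/2)^t}{t!}\le\binom st\binom nt\le\frac{(sn)^t}{(t!)^2}.$$
Since $t!\ge(t/e)^t$, we get $E\le2esn/t\le8esn\delta_s/E$. Hence $s^2\delta_{2s}^2\le8esn\delta_s$, which is (3.3).

As $\gamma_1\le1$, induction gives $\gamma_s\le32e<87$ whenever $s\le n$ is a power of two. By monotonicity, $\delta_j\le174n/j$ for all $j$. The terms $\delta_j$ with $j\le n/\Delta$ sum to at most $n$, and the others sum to at most $174n(1+\ln\Delta)$. ∎

Now let $n$ be large and put $L=(\ln n)^2\ge8$. Let $A$ be the set of vertices of degree greater than $L$, and let $B$ be the set of the other vertices. Call a vertex of $A$ *heavy* if its edges to $B$ have total weight greater than $L^2$. We divide the edges into three classes.

*Edges inside $A$.* Lemma 3.4 with $\Delta=n$ shows that $G$ has weight $O(n\ln n)$, so $|A|=O(n/\ln n)$. Applying the lemma to the subgraph induced by $A$ shows that this class has weight $O(n)$.

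*Edges that meet $B$ but no heavy vertex.* These form a graph of maximum degree at most $L^2$. By Lemma 3.4 their weight is $O(n\ln\ln n)$.

*Edges between $B$ and heavy vertices.* Let $h_1,\dots,h_m$ be the heavy vertices, and let $D_1\ge\dots\ge D_m>L^2$ be their total weights to $B$. It remains to prove
$$\sum_{j=1}^mD_j\le n\ln n+O(n).\tag{3.4}$$

Fix $s\le m$. Let each $h_i$ with $i\le s$ independently choose a partner $b\in B$, with probability $c(h_i,b)/D_i$. Let $p_{ij}$ be the probability that $h_i$ and $h_j$ choose the same partner. Vertices of $B$ have degree at most $L$, so
$$\sum_{j\ne i}p_{ij}=\sum_{b\in B}\frac{c(h_i,b)}{D_i}\sum_{j\ne i}\frac{c(h_j,b)}{D_j}\le\frac1L.\tag{3.5}$$

We use the Lovász local lemma [1, Lemma 5.1.1]. It states that if numbers $0\le x_F<1$ satisfy $\Pr(F)\le x_F\prod_{F'\sim F}(1-x_{F'})$ for every event $F$ of a dependency graph, then with probability at least $\prod_F(1-x_F)$ none of the events occurs.

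The collision of $h_i$ and $h_j$ is independent of the family of all collisions that involve neither vertex. Take $x_{ij}=2p_{ij}\le1/4$. By (3.5), the product over the neighbors of an event is at least $1-4/L\ge1/2$, so the lemma applies. All partners are thus distinct with probability at least
$$\prod_{i<j}(1-2p_{ij})\ge\exp\Big(-4\sum_{i<j}p_{ij}\Big)\ge e^{-2s/L}.$$

This probability, multiplied by $D_1\cdots D_s$, is the sum of the weights of the matchings of $h_1,\dots,h_s$ into $B$. Group these matchings by their sets of partners and apply Lemma 3.3. We obtain
$$D_1\cdots D_s\le e^{2s/L}\binom ns\le a_1\cdots a_s,\qquad\text{where } a_j=e^{2/L}n/j .$$

Thus all partial sums of the numbers $\ln(D_j/a_j)$ are nonpositive. The $D_j$ are positive and nonincreasing, so summation by parts gives $\sum_jD_j\ln(D_j/a_j)\le0$. Since $D_j-a_j\le D_j\ln(D_j/a_j)$, we conclude that
$$\sum_{j=1}^mD_j\le\sum_{j=1}^ma_j\le e^{2/L}n(1+\ln n).$$
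This proves (3.4). Adding the three classes and multiplying by $\alpha$ completes the proof. ∎

### 3.5 Proofs of Theorems 2.10(b) and 2.6

**Proof of Theorem 2.10(b).** We randomize the example of Remark 2.11. Fix $\varepsilon,\theta\in(0,1)$, put $I(\theta)=\theta-1-\ln\theta>0$, and assume that
$$\varepsilon\,\alpha\,I(\theta)\ge3\ln n.\tag{3.6}$$
Let $q=\lceil n/\ln n\rceil$, let $W=\{w_1,\dots,w_q\}$, and let $U$ consist of $n-q$ further vertices. Independently for each $u\in U$ and each $j$, join $u$ to $w_j$ by a Poisson number of edges with mean $\theta(1-\varepsilon)\alpha/j$.

Suppose that an $\alpha$-regular subgraph has vertex classes $U'\subseteq U$ and $W'\subseteq W$. They have the same size $s$. Let $J$ consist of the $\lceil\varepsilon s\rceil$ vertices of $W'$ with the largest indices. These indices are all at least $(1-\varepsilon)s$, and at least $a=\alpha|J|$ edges join $J$ to $U'$.

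For a fixed pair $(U',J)$ of these sizes, with all indices in $J$ at least $(1-\varepsilon)s$, the number $Y$ of edges between the two sets is Poisson with mean at most $\theta a$. Markov's inequality applied to $\theta^{-Y}$, together with (3.6), gives
$$\Pr(Y\ge a)\le\theta^ae^{(1-\theta)a}=e^{-aI(\theta)}\le n^{-3s}.$$
There are at most $n^{2s}$ such pairs. An $\alpha$-regular subgraph therefore exists with probability at most $\sum_{s\ge1}n^{-s}=1/(n-1)$.

The total number of edges is Poisson with mean
$$\Lambda=\theta(1-\varepsilon)\alpha(n-q)\sum_{j=1}^q\frac1j=(\theta(1-\varepsilon)+o(1))\,\alpha n\ln n.$$
By Chebyshev's inequality it is at least $\Lambda-2\sqrt\Lambda$ with probability at least $3/4$. For large $n$, some outcome has this many edges and no $\alpha$-regular subgraph.

If $\alpha\ge\ln n$, then (3.6) holds with $\varepsilon=1/2$ and $\theta=e^{-7}$, which proves the first assertion. If $\alpha/\ln n\to\infty$, then (3.6) eventually holds for any fixed $\varepsilon$ and $\theta$. Letting $\varepsilon\to0$ and $\theta\to1$ proves the second. ∎

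**Proof of Theorem 2.6.** By Theorem 2.8 it suffices to estimate $\operatorname{ex}(n,\alpha)$. A multigraph has no $2$-regular subgraph exactly when it is a forest, which gives (a).

For the lower bound in (b), take a bipartite subgraph containing at least half the edges of the graph in Theorem 2.9(a). For the upper bound, apply Theorem 2.9(b) to the underlying simple graph and use the fact that multiplicities are at most $\alpha-1$.

Parts (c) and (d) follow from Theorem 2.10. ∎
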